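\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A short convergence proof for stochastic gradient descent\\ with the logarithmic step size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of Shamaee, Fathi Hafshejani and Saeidian for stochastic gradient descent (SGD) with the logarithmic step size on smooth non-convex functions. The proof telescopes one inequality. It uses no integral and needs no separate estimate of the sum of the squared step sizes. The theorem as printed requires two corrections: its noise term has a stray factor $1/L$, and its first term requires $T\geq5$. We show by examples that both are needed. We prove the corrected theorem with a smaller noise term, together with a bound that holds for every $T\geq2$.
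\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) \cite{robbins} minimizes a function by following unbiased estimates of its gradient. Its behavior depends on the step sizes $\eta_t$, since long steps make more progress but also let in more noise. Smith \cite{smith} varied the step size in cycles, and Loshchilov and Hutter \cite{sgdr} combined a cosine decay with warm restarts.

For smooth non-convex functions, the standard analysis is due to Ghadimi and Lan \cite{ghadimi}. They summed a one-step descent inequality and bounded the gradient at a random iterate in terms of $\sum_t\eta_t$ and $\sum_t\eta_t^2$. Li et al.\ \cite{li} treated the exponential and cosine step sizes, drawing the output with probability proportional to $\eta_t$. Wang et al.\ \cite{wang} studied step decay, and Shamaee and Fathi Hafshejani \cite{modified} studied the step size $\eta_0/(\sqrt t+\ln t)$.

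Shamaee, Fathi Hafshejani and Saeidian \cite{source} introduced the step size $\eta_t=\eta_0(1-\ln t/\ln T)$. Their main result, \cite[Theorem 3.1]{source}, concerns an $L$-smooth function $f$, noise variance at most $\sigma^2$, and $\eta_0=\frac1{cL}$ with $c>1$. The last inequality of its proof reads
\begin{equation}\label{target}
\E\|\nabla f(\bar x_T)\|^2\leq\frac{4cL\ln T}{T+1}\,\bigl(f(x_1)-f^*\bigr)+\frac{4\sigma^2T}{c(T+1)\ln T}.
\end{equation}
That proof, the only one we know of, rests on four lemmas. They supply properties of the logarithm, a lower bound for $\sum_t\eta_t$, an upper bound for $\sum_t\eta_t^2$, and the descent inequality. The upper bound comes from comparing the sum with an integral, which is then evaluated with the antiderivatives of $\ln x$ and $\ln^2x$.

Two slips in \cite{source} affect the statement. First, the final substitution replaces $L\eta_0=\frac1c$ by $\frac1{Lc}$, so the printed theorem has an extra factor $\frac1L$ in the last term of \eqref{target}. With this factor the theorem is false for large $L$. Second, the lower bound for $\sum_t\eta_t$ uses $\sum_{t=1}^T(T-t)=\sum_{t=1}^Tt$, although the two sides differ by $T$. That argument therefore gives only $T-1$ in place of $T+1$, and \eqref{target} can fail for $T=2,3,4$. The statement to be proved is thus \eqref{target} for all $T\geq5$ and $c>1$. Table \ref{bounds} compares it with the bounds obtained here.

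\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|l|l|}
\hline
Coefficient of $f(x_1)-f^*$ & Noise term & Validity & Reference\\
\hline
$\frac{4cL\ln T}{T+1}$ & $\frac{4\sigma^2T}{Lc(T+1)\ln T}$ & false in general & \cite{source}, as printed\\
$\frac{4cL\ln T}{T+1}$ & $\frac{4\sigma^2T}{c(T+1)\ln T}$ & $T\geq5$ & \cite{source}, corrected\\
$\frac{4cL\ln T}{T+1}$ & $\frac{2\sigma^2}{c\ln T}$ & $T\geq5$ & Theorem \ref{main} below\\
$\frac{2cL\ln T}{\ln(T^T/T!)}$ & $\frac{2\sigma^2}{c\ln T}$ & $T\geq2$ & Theorem \ref{main} below\\
\hline
\end{tabular}
\caption{Bounds on $\E\|\nabla f(\bar x_T)\|^2$ for the logarithmic step size with $\eta_0=\frac1{cL}$.}
\label{bounds}
\end{table}

\subsection{Contribution}

This paper makes three contributions.
\begin{itemize}
\item We remove the estimate of $\sum_t\eta_t^2$, and with it all the integration. Instead of $2\E f(x_t)$, we telescope $2\E f(x_t)-L\sigma^2(t-1)\eta_t^2$. The extra term costs nothing, because it vanishes at $t=1$ and at $t=T$. It makes the noise of step $t$ at most a fixed multiple of the sampling weight $\eta_t$, so the noise passes through the weighted average as a constant.
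\item The shorter proof gives a stronger result. The noise constant drops from $\frac{4T}{T+1}$ to $2$, every $T\geq2$ is covered, and the same sum extends across warm restarts.
\item We show on a quadratic function that both corrections above are needed, and that the constant in our first term is optimal as $c\downarrow1$.
\end{itemize}
The ingredients are classical. The descent step and the random output come from \cite{ghadimi}, in the form used in \cite{li,source}. Time-dependent potentials are a standard tool for stochastic methods; see Taylor and Bach \cite{taylor}. Telescoping the product of the index and a power of the sequence is the device in Elliott's proof of Hardy's inequality \cite{elliott}; see also \cite[Theorem 326]{hlp}. What we add is the use of this device for the logarithmic step size. No result of these works is assumed below.

Section 2 fixes the assumptions and the step size. Section 3 contains the theorem, its proof and two corollaries. Section 4 gives the examples, and Section 5 concludes.

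Throughout, $\|\cdot\|$ is the Euclidean norm, and $\E_t$ is the expectation conditional on everything that happens before the $t$-th stochastic gradient is drawn.

\section{Problem Set-Up}

The goal is to minimize $f:\R^d\to\R$. From a fixed point $x_1$, SGD computes
\begin{equation}\label{sgd}
x_{t+1}=x_t-\eta_tg_t,
\end{equation}
where $g_t$ is a stochastic gradient at $x_t$. The main example is $f=\frac1n\sum_{j=1}^nf_j$ and $g_t=\nabla f_{j_t}(x_t)$ with independent uniform indices $j_t$. We keep the assumptions of \cite{source}, including unbiasedness, which is stated there in the appendix.
\begin{itemize}
\item \textbf{Assumption 1.} The gradient of $f$ is $L$-Lipschitz with $L>0$, and for all $x,y\in\R^d$,
\[
f(y)\leq f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2.
\]
\item \textbf{Assumption 2.} For every $t$, $\E_t[g_t]=\nabla f(x_t)$ and $\E_t\|g_t-\nabla f(x_t)\|^2\leq\sigma^2$.
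\item \textbf{Assumption 3.} The value $f^*=\inf f$ is finite.
\end{itemize}
Since $\nabla f$ grows at most linearly, $x_t$ and $g_t$ are square integrable by induction on $t$. Since $f$ grows at most quadratically, all expectations below are finite.

\subsection{The Logarithmic Step Size}

\begin{definition}[\cite{source}]
For $\eta_0>0$ and an integer $T\geq2$, put $h=\eta_0/\ln T$. The logarithmic step size is
\begin{equation}\label{step}
\eta_t=\eta_0\left(1-\frac{\ln t}{\ln T}\right)=h\ln\frac Tt,\qquad t=1,\dots,T.
\end{equation}
\end{definition}

The steps decrease from $\eta_1=\eta_0$ to $\eta_T=0$, and their sum is exactly $h\ln(T^T/T!)$. We need only one auxiliary fact, a familiar one whose one-line proof is recalled in Appendix A.

\begin{lemma}\label{euler}
For every integer $t\geq1$, we have $2\leq\left(1+\frac1t\right)^t\leq e$.
\end{lemma}

\section{Algorithm and convergence}

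Algorithm \ref{alg} is the warm restart method of \cite{source}, written with $l$ cycles. The main theorem concerns one cycle, whose iterates we denote by $x_1,\dots,x_T$.

\begin{algorithm}[ht]
\caption{Restarted SGD with the logarithmic step size \cite{source}}
\label{alg}
\KwIn{$\eta_0$, $T$, $l$ and a starting point $x_{1,1}=x_1$.}
\For{$i=1,\dots,l$}{
\For{$t=1,\dots,T-1$}{
Obtain $x_{i,t+1}$ from $x_{i,t}$ by \eqref{sgd} with the step size \eqref{step}\;
}
$x_{i+1,1}=x_{i,T}$\;
}
\end{algorithm}

\subsection{Convergence results for smooth functions}

The output is $\bar x_T=x_\tau$, where the index $\tau$ is independent of the run and $\mathbb P[\tau=t]=\eta_t/\sum_{s=1}^T\eta_s$.

\begin{theorem}\label{main}
Let Assumptions 1--3 hold, and let $\eta_0=\frac1{cL}$ with $c\geq1$. For every $T\geq2$, SGD with the step size \eqref{step} satisfies
\begin{equation}\label{exact}
\E\|\nabla f(\bar x_T)\|^2\leq\frac{2cL\ln T}{\ln(T^T/T!)}\,\bigl(f(x_1)-f^*\bigr)+\frac{2\sigma^2}{c\ln T}.
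\end{equation}
In particular, for $T\geq5$,
\begin{equation}\label{rounded}
\E\|\nabla f(\bar x_T)\|^2\leq\frac{4cL\ln T}{T+1}\,\bigl(f(x_1)-f^*\bigr)+\frac{2\sigma^2}{c\ln T}.
\end{equation}
\end{theorem}

\begin{proof}
Put
\[
G_t=\E\|\nabla f(x_t)\|^2,\qquad V_t=2\,\E f(x_t)-L\sigma^2(t-1)\eta_t^2.
\]
Assumption 2 gives $\E\langle\nabla f(x_t),g_t\rangle=G_t$ and $\E\|g_t\|^2\leq G_t+\sigma^2$. Hence, for $1\leq t<T$, Assumption 1 with $x=x_t$ and $y=x_t-\eta_tg_t$ yields
\begin{align*}
V_t-V_{t+1}
&\geq2\eta_tG_t-L\eta_t^2(G_t+\sigma^2)-L\sigma^2\bigl((t-1)\eta_t^2-t\eta_{t+1}^2\bigr)\\
&=(2-L\eta_t)\,\eta_tG_t-L\sigma^2\cdot t(\eta_t-\eta_{t+1})\cdot(\eta_t+\eta_{t+1})\\
&\geq\eta_t\,(G_t-2Lh\sigma^2).
\end{align*}
The last line uses $L\eta_t\leq1$, then $t(\eta_t-\eta_{t+1})=ht\ln(1+\frac1t)\leq h$ (Lemma \ref{euler}), and $0\leq\eta_t+\eta_{t+1}\leq2\eta_t$. Summing over $t<T$ and using $\eta_T=0$, we get
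\begin{equation}\label{summed}
\sum_{t=1}^T\eta_t\,(G_t-2Lh\sigma^2)\leq V_1-V_T=2\,\E f(x_1)-2\,\E f(x_T).
\end{equation}
Divide by $\sum_t\eta_t=h\ln(T^T/T!)$. The left side becomes $\E\|\nabla f(\bar x_T)\|^2-2Lh\sigma^2$. Since $f(x_T)\geq f^*$ and $h=\frac1{cL\ln T}$, this proves \eqref{exact}.

Finally, $T^T/T!$ equals $625/24>e^3$ at $T=5$, and passing from $T$ to $T+1$ multiplies it by $(1+\frac1T)^T\geq2>e^{1/2}$. Thus $\ln(T^T/T!)\geq\frac{T+1}2$ for $T\geq5$, which gives \eqref{rounded}.
\end{proof}

Because $2\leq\frac{4T}{T+1}$, the bound \eqref{rounded} implies \eqref{target} for all $T\geq5$ and $c>1$. For these $T$ and $c$, it also implies the printed version, with its factor $\frac1L$, whenever $L\leq\frac{2T}{T+1}$.

The rate $O(1/\sqrt T)$ of \cite[Corollary 3.1]{source} follows by substituting $c=\sqrt T/\ln T$. This value is admissible, since $\ln T=2\ln\sqrt T\leq\frac2e\sqrt T$.

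\begin{corollary}
In the setting of Theorem \ref{main}, if $T\geq5$ and $c=\sqrt T/\ln T$, then
\[
\E\|\nabla f(\bar x_T)\|^2\leq\frac{4L\bigl(f(x_1)-f^*\bigr)+2\sigma^2}{\sqrt T}.
\]
\end{corollary}

For warm restarts, \cite[Corollary 3.2]{source} multiplies both terms of the bound by $l$. Continuing the sum \eqref{summed} across the cycles instead divides the first term by $l$ and leaves the second unchanged.

\begin{corollary}[Warm restarts]\label{restart}
In the setting of Theorem \ref{main}, run Algorithm \ref{alg} with $T\geq5$. Independently of the run, choose a pair $(i,t)$ with probability $\eta_t/(l\sum_s\eta_s)$, and set $\hat x=x_{i,t}$. Then
\[
\E\|\nabla f(\hat x)\|^2\leq\frac{4cL\ln T}{l\,(T+1)}\,\bigl(f(x_1)-f^*\bigr)+\frac{2\sigma^2}{c\ln T}.
\]
\end{corollary}

\section{Numerical Examples}

This section is not used in the proof above. It shows that the two changes to the printed statement of \cite[Theorem 3.1]{source} are needed. Take $d=1$, $n=2$ and
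\[
f_1(x)=\frac L2x^2+\sigma x,\qquad f_2(x)=\frac L2x^2-\sigma x.
\]
Then $f(x)=\frac L2x^2$ and $f^*=0$. Uniform sampling gives $g_t=Lx_t\pm\sigma$ with independent fair signs, so Assumptions 1--3 hold. Write $S_T=\ln(T^T/T!)$, so that $\mathbb P[\tau=t]=\ln(T/t)/S_T$.

\subsection{The Noise Term}

Let $x_1=0$, $\sigma>0$, $c>1$ and $T\geq3$. Then $|f'(x_2)|=L\eta_0\sigma=\sigma/c$, and the event $\tau=2$ alone gives
\[
\E|f'(\bar x_T)|^2\geq\frac{\ln(T/2)}{S_T}\cdot\frac{\sigma^2}{c^2}.
\]
This positive number does not depend on $L$. The printed bound equals $\frac{4\sigma^2T}{Lc(T+1)\ln T}$ here, and so it fails for all large $L$.

\subsection{Short Cycles}

Let $x_1\neq0$ and $\sigma=0$. Then $|f'(x_1)|^2=2L(f(x_1)-f^*)$, and the event $\tau=1$ alone gives
\begin{equation}\label{lower}
\E|f'(\bar x_T)|^2\geq\frac{2L\ln T}{S_T}\,\bigl(f(x_1)-f^*\bigr).
\end{equation}
This is the right side of \eqref{exact} divided by $c$. Hence, for each $T\geq2$, the constant $2$ in the first term of \eqref{exact} is the smallest one that works for all $c>1$.

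Moreover, \eqref{lower} contradicts \eqref{target}, with or without the factor $\frac1L$, whenever $1<c<\frac{T+1}{2S_T}$. By Table \ref{small}, this happens for $c=1.05$ and each of $T=2,3,4$. Therefore $T\geq5$ is exactly the range in which \eqref{target} holds for all $c>1$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|}
\hline
$T$ & $2$ & $3$ & $4$ & $5$\\
\hline
$T^T/T!$ & $2$ & $9/2$ & $32/3$ & $625/24$\\
$S_T$ & $0.693$ & $1.504$ & $2.367$ & $3.260$\\
$(T+1)/(2S_T)$ & $2.164$ & $1.330$ & $1.056$ & $0.920$\\
\hline
\end{tabular}
\caption{The first values of $S_T$, rounded to three decimals.}
\label{small}
\end{table}

\section{Conclusion}

We proved the corrected convergence theorem of \cite{source}, with a smaller noise term, by telescoping a single inequality. The argument up to \eqref{summed} uses only that the steps decrease from $\eta_1\leq1/L$ to $\eta_T=0$ and satisfy $\eta_t-\eta_{t+1}\leq h/t$. It therefore applies unchanged to any deterministic step size with these properties. We do not claim that the constant $2$ in the noise term is optimal.

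\subsection*{Appendix A}

\begin{proof}[Proof of Lemma \ref{euler}]
The binomial theorem gives the lower bound, and $1+\frac1t\leq e^{1/t}$ gives the upper bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{restart}]
The derivation of \eqref{summed} allows a random square integrable starting point, so it applies to every cycle. Since $x_{i+1,1}=x_{i,T}$, adding these $l$ inequalities gives
\[
\sum_{i=1}^l\sum_{t=1}^T\eta_t\bigl(\E\|\nabla f(x_{i,t})\|^2-2Lh\sigma^2\bigr)\leq2f(x_1)-2\,\E f(x_{l,T})\leq2\bigl(f(x_1)-f^*\bigr).
\]
Divide by $l\sum_t\eta_t$, which is at least $lh(T+1)/2$ by the last step in the proof of Theorem \ref{main}, and substitute $h=\frac1{cL\ln T}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{robbins}
H.~Robbins and S.~Monro. A stochastic approximation method. \emph{Annals of Mathematical Statistics}, 22:400--407, 1951.

\bibitem{smith}
L.~N. Smith. Cyclical learning rates for training neural networks. In \emph{IEEE Winter Conference on Applications of Computer Vision}, 2017.

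\bibitem{sgdr}
I.~Loshchilov and F.~Hutter. SGDR: Stochastic gradient descent with warm restarts. In \emph{International Conference on Learning Representations}, 2017.

\bibitem{ghadimi}
S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23:2341--2368, 2013. arXiv:1309.5549.

\bibitem{li}
X.~Li, Z.~Zhuang and F.~Orabona. A second look at exponential and cosine step sizes: Simplicity, adaptivity, and performance. In \emph{International Conference on Machine Learning}, 2021. arXiv:2002.05273.

\bibitem{wang}
X.~Wang, S.~Magn\'usson and M.~Johansson. On the convergence of step decay step-size for stochastic optimization. In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2102.09393.

\bibitem{modified}
M.~Soheil Shamaee and S.~Fathi Hafshejani. Modified step size for enhanced stochastic gradient descent: Convergence and experiments. arXiv:2309.01248, 2023.

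\bibitem{source}
M.~Soheil Shamaee, S.~Fathi Hafshejani and Z.~Saeidian. New logarithmic step size for stochastic gradient descent. arXiv:2404.01257, 2024.

\bibitem{taylor}
A.~Taylor and F.~Bach. Stochastic first-order methods: Non-asymptotic and computer-aided analyses via potential functions. In \emph{Conference on Learning Theory}, 2019. arXiv:1902.00947.

\bibitem{elliott}
E.~B. Elliott. A simple exposition of some recently proved facts as to convergency. \emph{Journal of the London Mathematical Society}, 1:93--96, 1926.

\bibitem{hlp}
G.~H. Hardy, J.~E. Littlewood and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, 1934.

\end{thebibliography}

\end{document}
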